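# Exactly Optimal Tracking of a Drifting Preference among N Experts with Brownian Feedback

Claude

*Autonomous unpublished manuscript*

**Summary**

One of $N$ experts is preferred, the preference is redrawn uniformly at the times of a Poisson process, and a learner receives noisy feedback only on the expert it selects. This paper solves the resulting tracking problem exactly when the noise is Brownian, the signal levels and drift rate are known, and the experts are equally likely at the start. The optimal algorithm follows the leader of Winnow weights that are continuously mixed toward their mean. For every $N$ and every horizon, no algorithm spends more expected time on the preferred expert. The optimal long-run accuracy, and with it the best ratio of consistency to adaptiveness, is a quotient of explicit integrals. The same algorithm minimizes the expected time needed to name the current preference with a given error probability. For success/error feedback in discrete time, the corresponding variant of Winnow is asymptotically optimal when $N$ is fixed, the preference becomes weak and the drift slows in proportion to the information per round.

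**KEYWORDS:** Adaptiveness and consistency, Concept drift, Follow the leader, Optimal scanning, Restless bandits

## 1 | INTRODUCTION

An expert based ensemble keeps one weight per expert, acts on the heaviest expert, and corrects the weights from feedback. When the concept drifts, two demands compete. The ensemble should stay with the preferred expert through a run of bad luck, and it should leave quickly once the preference has moved.

Young, Yao and Zhang [1] made these demands measurable. Their *adaptiveness* $t_A$ is a mean time to reach the preferred expert, and their *consistency* $t_C$ is the mean time the algorithm then stays. They computed both for a weighted majority algorithm, a version of Winnow [2], and a Winnow with capped weights, assuming that the preferred expert succeeds with probability above $1/2$. The capped algorithm lies between the other two on both measures. This leaves the design question open: among all algorithms, which one strikes the best balance under drift, and how good is that balance?

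The question is a partially observed control problem whose state is a probability vector on $N$ experts. Each selection determines both the present reward and the information available later, so a learner might gain by checking an expert it does not currently favor. We show that in the Brownian model it cannot.

**Main Contributions** We assume Brownian feedback, uniform Poisson drift, known parameters and equal initial probabilities. The algorithm, called FTL, follows the leader of Winnow weights combined with a mixing step. The first three results hold for every $N\ge2$ and compare FTL with all algorithms, including randomized ones with unlimited memory.

1. FTL maximizes the expected time spent on the preferred expert, for all horizons simultaneously. Every optimal algorithm must follow the leader (Theorem 1).
2. The optimal long-run accuracy $g$ has an explicit formula, and $g/(1-g)$ is the best long-run ratio of consistency to adaptiveness. If changes occur at rate $\gamma$ and $\gamma N\to0$, the least time lost per change is $(2+o(1))(N+\log(1/\gamma))$ (Theorem 2).
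3. At every error probability, FTL minimizes the expected time needed to name the current preference (Theorem 3).
4. With success/error feedback and fixed $N$, a five-line variant of Winnow is asymptotically optimal in the limit of weak preference and proportionally slow drift (Theorem 4).

The proofs rest on one device. We solve a one-dimensional problem for the leader and sum its solution over all pairs of experts. The drift couples the pairs, and a rearrangement inequality shows that this coupling always has the favorable sign.

**Related Literature** For a preference that never moves, Feldman [4] proved that selecting the most probable of two arms maximizes the expected reward. Rodman [5] extended this to one good arm among $N$. In that setting two observations give the same posterior in either order, a property that drift destroys. Theorem 1 is a drifting counterpart of Rodman's theorem for Brownian feedback.

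Posner and Rumsey [6] and Zigangirov [7] proposed following the leader as the fastest way to locate a motionless target among $N$ Brownian channels. Ernst, Rogers and Zhou [8] showed that this fails for some priors and left the uniform prior open. The recent preprint [9] answers that question affirmatively. Fixed-horizon identification is treated in [10, 11]. Theorem 3 extends the scanning result to a moving target, and we claim no novelty for its zero-drift case.

For a moving target with $N=2$, both Brownian channels carry the same information, and the problem reduces to Wonham's filter [12]. Slow-drift asymptotics for filters with uncontrolled observations appear in [13]. Weber [14] solved a two-location search with a moving target and conclusive detections. Myopic rules are known to be optimal for certain restless bandits with independent arms [15, 16], whereas our arms are dependent. We know of no published exact solution of the present problem for $N\ge3$.

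Several ingredients are borrowed. The mixing step is the fixed-share update of Herbster and Warmuth [3], and the resulting weights form the classical Bayes filter. Comparing hypotheses two at a time is standard in bandit lower bounds; see, for example, [17]. One-leader posteriors also play a central role in [9]. Our construction of FTL follows Walsh [20] and Prokaj [21], and one convexity argument is Hobson's [22]. The new steps are Lemmas 2 and 3.

Section 2 gives the algorithms and problems, and Section 3 their Markov models. Section 4 proves the exact results, Section 5 treats success/error feedback, and Section 6 concludes.

## 2 | ENSEMBLE LEARNING ALGORITHMS

Throughout, $N\ge2$ and $n=N-1$. The preferred expert at time $t$ is $\alpha_t$, and the selected expert is $\lambda_t$.

**Assumption 1.** At the times of a Poisson process of known rate $\rho>0$, the preference $\alpha_t$ is redrawn uniformly from $\{1,\dots,N\}$. It therefore changes at rate $\gamma=\rho n/N$.

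**Assumption 2.** The learner observes only
$$dY_t=\mathbf 1\{\lambda_t=\alpha_t\}\,dt+dB_t,$$
where $B$ is a standard Brownian motion independent of $\alpha$.

Any known baseline, signal strength and noise level reduce to this form by centering and rescaling.

We define algorithms by the standard reference probability method [18, 19]. An *algorithm* is a filtered probability space $(\Omega,(\mathcal F_t),P_0)$ carrying an $(\mathcal F_t)$-Brownian motion $Y$ and a progressively measurable selection $\lambda$. The chain $\alpha$ is adjoined independently. Up to any time $T$, the true law $P$ has density
$$\exp\Big(\int_0^T\mathbf 1\{\lambda_t=\alpha_t\}\,dY_t-\tfrac12\int_0^T\mathbf 1\{\lambda_t=\alpha_t\}\,dt\Big)$$
with respect to $P_0$. Expectations under the two laws are written $E$ and $E_0$.

### 2.1 | Winnow with Sharing

Let $W(0)$ be the law of $\alpha_0$, with positive entries unless stated otherwise. To every algorithm we attach the weights
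$$dW_i=\mathbf 1\{\lambda_t=i\}W_i\,dY_t+\rho\Big(\frac SN-W_i\Big)dt,\qquad S=\sum_iW_i. \tag{1}$$
The first term is a Winnow update of the selected weight. The second shares weight among the experts.

Equation (1) is the unnormalized Wonham filter [12, 19]. For every bounded stopping time $\tau$ and every $A\in\mathcal F_\tau$,
$$P(A,\ \alpha_\tau=i)=E_0[W_i(\tau)\mathbf 1_A]. \tag{2}$$
Thus $\pi_i=W_i/S$ is the posterior probability of expert $i$. The weights stay positive. Since (1) is linear with bounded coefficients, $E_0\sup_{t\le T}S(t)<\infty$.

FTL selects an expert of largest weight and resolves ties symmetrically. Proposition 1 makes this precise. Its discrete-time version is Algorithm 1, in which the preferred expert succeeds with probability $p$, the others succeed with probability $q<p$, and the preference is redrawn with probability $\delta$ between rounds.

**Algorithm 1** Winnow with Sharing

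1. Set $W_1=\dots=W_N=1/N$.
2. Select an index $\lambda$ of largest weight.
3. On a success, multiply $W_\lambda$ by $p/q$.
4. On an error, multiply $W_\lambda$ by $(1-p)/(1-q)$.
5. Replace every $W_i$ by $(1-\delta)W_i+\frac\delta N\sum_lW_l$, and return to line 2.

### 2.2 | Problem Formulation

**Problem 1.** (*tracking*) Given $T$, maximize $J_T=E\int_0^T\mathbf 1\{\lambda_t=\alpha_t\}\,dt$.

**Remark 1.** Spells on and off the preferred expert alternate. If their average lengths converge to constants $t_C$ and $t_A$, then $J_T/T\to t_C/(t_A+t_C)$. These averages are long-run versions, under continuing drift, of the metrics in [1]. We therefore call
$$\Lambda=\limsup_{T\to\infty}\frac{J_T}{T-J_T}$$
the *ratio of consistency to adaptiveness*. It equals $t_C/t_A$ when those averages exist and are positive. It is also defined for FTL, which switches infinitely often near ties.

**Problem 2.** (*settling on a prediction*) Given $\varepsilon$, choose an algorithm, a stopping time $\tau$ and an $\mathcal F_\tau$-measurable answer $d$ to minimize $E\tau$ subject to $P(d=\alpha_\tau)\ge1-\varepsilon$.

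Here $E\tau=\lim_TE(\tau\wedge T)$ and $P(d=\alpha_\tau)=\lim_TP(\tau\le T,\ d=\alpha_\tau)$.

## 3 | MARKOV MODELS

### 3.1 | The Weights

For $w\in(0,\infty)^N$, write $S=\sum_iw_i$. While expert $j$ is selected, the weights have, under $P_0$, the generator
$$\mathcal G_j=\tfrac12w_j^2\partial_j^2+\rho\sum_i\Big(\frac SN-w_i\Big)\partial_i .$$
We say that $w$ is *one-leader with leader $j$* if all coordinates other than $w_j$ are equal and do not exceed $w_j$. A constant vector is one-leader with any leader.

**Proposition 1.** For every one-leader prior there is an algorithm, FTL, under which $W(t)$ is one-leader with leader $\lambda_t$ for all $t$. For the uniform prior, its performance does not depend on the value of $\alpha_0$.

*Proof.* See Appendix A.1. □

### 3.2 | The Leader

Put $\sigma(x)=x(1-x)$. Away from ties, the posterior probability $x$ of the leader under FTL has, under $P$, the generator
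$$\mathcal Au=\tfrac12\sigma(x)^2u''-\rho\Big(x-\frac1N\Big)u' .$$
To realize this motion with reflection at $1/N$, let $X_t=1/N+|\Xi_t|$, where
$$d\Xi_t=-\rho\,\Xi_t\,dt+\sigma\big(1/N+|\Xi_t|\big)\,dB_t,\qquad \Xi_0=x-1/N. \tag{3}$$
Define
$$m(t,x)=E X_t,\qquad U(t,x)=\int_0^tm(s,x)\,ds,\qquad \Phi(x)=\int_{1/N}^x\frac{2\rho(y-1/N)}{\sigma(y)^2}\,dy,$$
and
$$g=\int_{1/N}^1x\,\sigma(x)^{-2}e^{-\Phi(x)}dx\ \Big/\int_{1/N}^1\sigma(x)^{-2}e^{-\Phi(x)}dx. \tag{4}$$

Call a function $u$ *admissible* if it is convex and $C^2$ on $[1/N,1)$ and satisfies $u'(1/N)=0$.

**Lemma 1.**

(a) The function $m$ is continuous. In $x$ it is convex, nondecreasing and $e^{-\rho t}$-Lipschitz.

(b) We have $m(t,1/N)\le g$ and $|m(t,x)-g|\le e^{-\rho t}$.

(c) Each $U(t,\cdot)$ is admissible, its first two derivatives in $x$ are jointly continuous in $(t,x)$, and $\mathcal AU=m-x$.

(d) The function $u_\infty(x)=\int_0^\infty(m(t,x)-g)\,dt$ is admissible and $1/\rho$-Lipschitz, and $\mathcal Au_\infty=g-x$.

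*Proof.* See Appendix A.2. □

## 4 | ADAPTIVENESS AND CONSISTENCY ANALYSIS

A competing algorithm need not keep its weights one-leader. We therefore need a bound that holds at every weight vector and is exact at the one-leader vectors.

### 4.1 | Pairwise Lifting

For $i\ne l$, set
$$M_{il}=\max(w_i,w_l)+n\min(w_i,w_l),\qquad x_{il}=\frac{\max(w_i,w_l)}{M_{il}}\in\Big[\frac1N,1\Big).$$
These are the total weight and the leader's probability in a fictitious one-leader ensemble, in which the heavier expert of the pair faces $n$ copies of the lighter one. The number $x_{il}$ increases with the ratio of the larger weight to the smaller.

The *lift* of an admissible function $u$ is
$$F(w)=u(1/N)\,S+\sum_{i<l}\frac{M_{il}}n\big[u(x_{il})-u(1/N)\big]. \tag{5}$$
If $w$ is one-leader with leader $j$, then $F(w)=S\,u(w_j/S)$.

A fictitious ensemble shares weight in proportion to $M_{il}$, whereas the real one does so in proportion to $S$. Either number can be the larger. The next lemma controls the discrepancy.

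**Lemma 2.** Let $\varphi\ge0$ be nondecreasing. For every $w$ and every $j$,
$$\sum_{i\ne j}M_{ij}\,\varphi(x_{ij})\le S\sum_{i<l}\varphi(x_{il}). \tag{6}$$

*Proof.* Relabel the experts so that $w_1\ge\dots\ge w_N$.

First consider the indices $i>j$, if there are any. As $i$ increases, $M_{ij}=w_j+nw_i$ is nonincreasing and $\varphi(x_{ij})$ is nondecreasing. The average of $w_i$ over $i>j$ is at most its average over $i\neq j$. Hence the average of $M_{ij}$ over $i>j$ is at most $S$. Chebyshev's sum inequality gives
$$\sum_{i>j}M_{ij}\varphi(x_{ij})\le S\sum_{i>j}\varphi(x_{ij}). \tag{7}$$

Now fix $i<j$. We have $S\ge w_i+(j-1)w_j$. The positive integers $j-1$ and $N-j+1$ sum to $N$, so their product is at least $n$. Therefore
$$(N-j+1)S\ge w_i+nw_j=M_{ij}.$$
Each of the $N-j+1$ indices $l\ge j$ satisfies $x_{il}\ge x_{ij}$, and so
$$M_{ij}\varphi(x_{ij})\le S\sum_{l\ge j}\varphi(x_{il}). \tag{8}$$

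Add (7) to the inequalities (8) for all $i<j$. No pair appears twice on the right, which proves (6). □

**Lemma 3.** The lift $F$ of an admissible function $u$ is convex and $C^2$ on $(0,\infty)^N$. For every $w$ and $j$,
$$\mathcal G_jF(w)\le\sum_{i\ne j}\frac{M_{ij}}n\,(\mathcal Au)(x_{ij}). \tag{9}$$
Equality holds if $w$ is one-leader with leader $j$.

*Proof.* Put $\bar u=u-u(1/N)\ge0$ and
$$\varphi(x)=(x-1/N)u'(x)-\bar u(x).$$
Then $\varphi(1/N)=0$ and $\varphi'=(x-1/N)u''\ge0$, so Lemma 2 applies to $\varphi$.

For $a\ge b>0$, let $M=a+nb$, $x=a/M$ and $v(a,b)=M\bar u(x)/n$. Differentiation gives
$$v_a=\frac{\bar u+(1-x)u'}n,\qquad v_b=\bar u-xu',\qquad a^2v_{aa}=b^2v_{bb}=-ab\,v_{ab}=\frac Mn\sigma^2u'' .$$
On the diagonal, $v_a=v_b=0$ and $v_{aa}=v_{bb}$. The symmetric extension of $v$ is therefore $C^2$, and its Hessian is positive semidefinite. This proves the first assertion.

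The same formulas give $v_a+v_b=-N\varphi/n$ and $av_a+bv_b=v$. Consequently,
$$\Big(\frac SN-a\Big)v_a+\Big(\frac SN-b\Big)v_b=-\frac Sn\varphi-v \tag{10}$$
and
$$\tfrac12a^2v_{aa}=\tfrac12b^2v_{bb}=\frac Mn\mathcal Au+\rho\frac Mn\varphi+\rho v. \tag{11}$$
Sum (11) over the pairs containing $j$, and add $\rho$ times the sum of (10) over all pairs. Since $\mathcal G_jS=0$, we obtain
$$\mathcal G_jF=\sum_{i\ne j}\frac{M_{ij}}n\mathcal Au(x_{ij})-\rho\sum_{\substack{i<l\\ i,l\ne j}}v(w_i,w_l)-\frac\rho n\Big[S\sum_{i<l}\varphi(x_{il})-\sum_{i\ne j}M_{ij}\varphi(x_{ij})\Big].$$
The second sum is nonnegative, and so is the bracket by Lemma 2. This proves (9).

If $w$ is one-leader with leader $j$, then $M_{ij}=S$, and $x_{il}=1/N$ for $i,l\ne j$. Both subtracted terms then vanish. □

To evaluate the right side of (9), let
$$h_j(w)=\sum_i(w_i-w_j)^+\ \ge\ \max_iw_i-w_j .$$
We have $\sum_{i\ne j}\max(w_i,w_j)=nw_j+h_j$ and $\sum_{i\ne j}\min(w_i,w_j)=S-w_j-h_j$. It follows that
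$$\sum_{i\ne j}\frac{M_{ij}}n=S-\Big(1-\frac1n\Big)h_j,\qquad \sum_{i\ne j}\frac{M_{ij}}n\,x_{ij}=w_j+\frac{h_j}n. \tag{12}$$

### 4.2 | Optimal Tracking

**Theorem 1.** Under Assumptions 1 and 2, let the prior be one-leader with leading probability $x\in[1/N,1)$. For every $T$ and every algorithm,
$$J_T\le U(T,x)-\frac2N\,E\int_0^T\Big(\max_i\pi_i(t)-\pi_{\lambda_t}(t)\Big)dt. \tag{13}$$
FTL attains $J_T=U(T,x)$ for all $T$. In particular, FTL solves Problem 1, and every optimal algorithm selects a leader at almost every time.

*Proof.* Let $F(t,\cdot)$ be the lift of $U(t,\cdot)$, and put $g_t=m(t,1/N)\ge1/N$. By Lemma 1 and the formulas in Lemma 3, $F$ is $C^{1,2}$. Since $m(t,\cdot)\ge g_t$, discarding the pairs that avoid $j$ gives
$$\partial_tF\ge g_tS+\sum_{i\ne j}\frac{M_{ij}}n\big[m(t,x_{ij})-g_t\big].$$
Combine this with (9), the equation $\mathcal AU=m-x$, and (12):
$$\begin{aligned}
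w_j+\mathcal G_jF-\partial_tF&\le w_j-g_tS+\sum_{i\ne j}\frac{M_{ij}}n(g_t-x_{ij})\\
&=-\Big[g_t\Big(1-\frac1n\Big)+\frac1n\Big]h_j\ \le\ -\frac2Nh_j .
\end{aligned} \tag{14}$$
Every step is an equality when $w$ is one-leader with leader $j$.

By Itô's formula, the process
$$F(T-t,W(t))+\int_0^t\Big[W_{\lambda_s}(s)+\frac2Nh_{\lambda_s}(W(s))\Big]ds$$
is a local supermartingale under $P_0$. Under FTL it is a local martingale. Its absolute value is at most a constant times $\sup_{s\le T}S(s)$, so the localization can be removed in both cases. Since $F(0,\cdot)=0$, identity (2) gives
$$J_T+\frac2NE_0\int_0^Th_{\lambda_t}(W(t))\,dt\le F(T,W(0)). \tag{15}$$

This inequality holds for every positive prior. For a one-leader prior its right side is $U(T,x)$, which gives (13). Under FTL, the integral vanishes and equality holds. □

### 4.3 | The Best Ratio of Consistency to Adaptiveness

For $k=0,1,2$, define
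$$I_k=\int_{1/n}^\infty r^{-k-2\gamma(N-2)/n}\exp\Big\{-2\gamma\Big(r+\frac1{nr}\Big)\Big\}\,dr .$$

**Theorem 2.** Under Assumptions 1 and 2, for every law of $\alpha_0$ and every $T$:

- every algorithm satisfies $J_T\le gT+1/\rho$;
- FTL started from equal weights satisfies $J_T\ge gT-1/\rho$.

The optimal long-run accuracy and the best ratio of consistency to adaptiveness are therefore
$$g=\frac{I_0+I_1}{I_0+2I_1+I_2},\qquad \max\Lambda=\frac{I_0+I_1}{I_1+I_2}. \tag{16}$$
If $\gamma N\to0$, with $N$ fixed or growing, then
$$1-g=(2+o(1))\,\gamma\Big(N+\log\frac1\gamma\Big). \tag{17}$$

*Proof.* Lemma 1(b) gives $gT-1/\rho\le U(T,1/N)\le gT$. The lower bound for FTL follows from Theorem 1 and the last sentence of Proposition 1.

By Lemma 1(a), the term of the pair $\{i,l\}$ in $F(T,w)$ is at most
$$\frac{M_{il}}{n\rho}\Big(x_{il}-\frac1N\Big)=\frac{|w_i-w_l|}{N\rho}.$$
These bounds sum to at most $S/\rho$. Thus (15) gives $J_T\le gT+1/\rho$ for positive priors. For a fixed algorithm $J_T$ is linear in the prior, so the bound extends to all priors.

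Now substitute $r=x/(1-x)$ in (4). We have $\sigma^{-2}dx=(1+1/r)^2dr$ and
$$\Phi=2\gamma\Big(\frac{N-2}n\log r+r+\frac1{nr}\Big)+\text{const},$$
which yields (16). The estimate (17) is proved in Appendix A.3. □

**Remark 2.** By (17), the time lost per change is asymptotically $2N+2\log(1/\gamma)$. The cost of a larger ensemble is added to the cost of holding a firm belief. The adaptiveness formulas of [1] have a similar additive form for three particular algorithms. Here the form holds for the optimum over all algorithms.

### 4.4 | The Time Needed to Settle on a Prediction

Define
$$H(x)=\int_{1/N}^xe^{\Phi(y)}\int_{1/N}^y\frac{2e^{-\Phi(s)}}{\sigma(s)^2}\,ds\,dy .$$

**Theorem 3.** Under Assumptions 1 and 2, let the prior be uniform and let $0<\varepsilon<1-1/N$. The minimum of $E\tau$ in Problem 2 is $H(1-\varepsilon)$. It is attained by running FTL until the leader's posterior probability reaches $1-\varepsilon$, and then naming the leader.

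*Proof.* We have $H(1/N)=H'(1/N)=0$ and $\mathcal AH=1$. Since $H'\ge0$, this equation forces $H''>0$. Thus $H$ is admissible. Let $F$ be its lift. By (9) and (12),
$$\mathcal G_jF\le S,$$
with equality at one-leader vectors with leader $j$.

Next let $w$ be arbitrary, and let $k$ be an index of largest weight. By (12), the numbers $M_{ik}/(nS)$, $i\neq k$, sum to one, and the corresponding average of the $x_{ik}$ is $w_k/S$. Discard the pairs that avoid $k$ and apply Jensen's inequality:
$$F(w)\ge S\,H\big(\max_iw_i/S\big).$$

Put $\tau_T=\tau\wedge T$. Since $F\ge0$ and $F(W(0))=0$, Itô's formula, localization and Fatou's lemma give
$$E\tau_T=E_0\int_0^{\tau_T}S\,dt\ \ge\ E_0F(W(\tau_T))\ \ge\ E\,H\big(\max_i\pi_i(\tau_T)\big)\ \ge\ H\big(E\max_i\pi_i(\tau_T)\big). \tag{18}$$
By (2), $E\max_i\pi_i(\tau_T)\ge P(\tau\le T,\ d=\alpha_\tau)$. Letting $T\to\infty$ proves $E\tau\ge H(1-\varepsilon)$.

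For the stated rule, $F(W(t))\le H(1-\varepsilon)S(t)$ up to time $\tau$. Dominated convergence then makes the first inequality in (18) an equality, so $E\tau_T\le H(1-\varepsilon)$ for all $T$. The rule therefore stops almost surely and has $E\tau\le H(1-\varepsilon)$. By (2), its answer is correct with probability $1-\varepsilon$. □

**Remark 3.** This proof also works at $\rho=0$, where it recovers the motionless case discussed in Section 1. There $H(1-\varepsilon)$ grows like $2\log(1/\varepsilon)$. For fixed $N$ and $\rho>0$, Appendix A.3 shows instead that $\log H(1-\varepsilon)\sim2\gamma/\varepsilon$ as $\varepsilon\to0$. Under drift, every algorithm needs time exponential in $1/\varepsilon$.

## 5 | RESULTS FOR SUCCESS AND ERROR FEEDBACK

We return to the discrete setting of Algorithm 1, with $0<q<p<1$ and a uniform prior. Let $J_T$ now denote the expected number of the first $T$ rounds in which the preferred expert is selected. Put
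$$\eta=\max\Big\{\log\frac pq,\ \log\frac{1-q}{1-p}\Big\},\qquad \chi=\frac{(p-q)^2}{q(1-q)} .$$

**Theorem 4.** Fix $N$ and $\rho>0$, and let $p,q,\delta$ vary so that $\eta\to0$ and $\delta/\chi\to\rho$. With $g$ given by (16), all algorithms satisfy
$$\limsup_{T\to\infty}J_T/T\le g+o(1),$$
with an error term that does not depend on the algorithm. Algorithm 1 satisfies
$$\liminf_{T\to\infty}J_T/T\ge g-o(1).$$

*Proof.* See Appendix A.4. □

**Remark 4.** In [1], the concept takes $N$ values and expert $i$ always predicts $i$. When the values that are not preferred are equally likely, this is the case $q=(1-p)/n$. Theorem 4 applies as $p\downarrow1/N$. For $N\ge3$, such weak preferences lie outside the assumption $p>1/2$ made there.

## 6 | CONCLUSION AND FUTURE WORK

With Brownian feedback, uniform Poisson drift and known parameters, the balance between adaptiveness and consistency has an exact optimum. From equal initial probabilities, one algorithm attains it on every horizon and also reaches every confidence level in the least expected time.

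We have not proved finite-horizon optimality for priors that are not one-leader, or exact optimality in discrete time. The model also charges nothing for switching experts. These cases, and the case of an unknown drift rate, are left for future work.

## APPENDIX

## A PROOFS OF THE REMAINING STATEMENTS

### A.1 Proof for Proposition 1

Let $D$ stand for the gap between the leader's weight and the common weight of the others. The leader's weight is then $a=(S+nD)/N$. With initial values given by the prior, solve
$$dS=a\,dY,\qquad dD=dV+dK,\qquad dV=a\,dY-\rho D\,dt,$$
where $D\ge0$, and $K$ is continuous, nondecreasing and grows only on $\{D=0\}$. This is a Skorokhod equation with linear coefficients, so it has a unique strong solution.

Give the excursions of $D$ from zero independent uniform labels in $\{1,\dots,N\}$, independently of $Y$. If $D(0)>0$, the initial interval is labeled by the initial leader instead. Let $\lambda_t$ be the current label, and set $\lambda_t=1$ when $D(t)=0$.

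Given the whole path of $Y$, the law of $(\lambda_s)_{s\le t}$ depends only on $(Y_s)_{s\le t}$. Hence $Y$ is a Brownian motion in the filtration generated by $(Y,\lambda)$. Each process $D\mathbf 1\{\lambda=i\}$ is continuous, so $\lambda$ is progressively measurable. We have thus defined an algorithm.

Fix $i$ and put $\zeta_t=\mathbf 1\{\lambda_t=i\}-1/N$. We claim that
$$\zeta_tD(t)=\zeta_0D(0)+\int_0^t\zeta\,dV. \tag{A1}$$
Let $L^b$ be the local time of $D$ at level $b>0$. Only finitely many excursions reach $b/2$ by time $t$, and $\zeta$ is constant on each. Apply Tanaka's formula from each such hitting time to the end of its excursion:
$$\zeta_t(D(t)-b)^+=\zeta_0(D(0)-b)^++\int_0^t\zeta\,\mathbf 1\{D>b\}\,dV+\frac12\int_0^t\zeta\,dL^b .$$

As $b\downarrow0$, $L^b$ converges uniformly on $[0,t]$ to $L^0$ [23, Chapter VI], which is constant on every excursion. So the largest increment of $L^b$ over one excursion tends to zero.

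Given $Y$, the last integral is a sum of independent centered terms, apart from a vanishing contribution of the initial interval. Its conditional variance is at most $L^b_t$ times that largest increment. It therefore tends to zero in probability. The occupation formula gives $\int\mathbf 1\{D=0\}a^2dt=0$, so $\int\zeta\,\mathbf 1\{D=0\}\,dV=0$. This proves (A1).

Now set
$$W_i=\frac SN+\zeta D=\frac{S-D}N+D\,\mathbf 1\{\lambda=i\}.$$
By (A1),
$$dW_i=\Big(\frac1N+\zeta\Big)a\,dY-\rho\zeta D\,dt=\mathbf 1\{\lambda=i\}W_i\,dY+\rho\Big(\frac SN-W_i\Big)dt .$$
So $W$ is the unique solution of (1), and it is one-leader with leader $\lambda$.

In particular $a>0$, so $\{D=0\}$ has zero Lebesgue measure. For the uniform prior, the construction is symmetric in the labels off this null set. The performance therefore does not depend on $\alpha_0$. □

### A.2 Proof for Lemma 1

Let $c=1-1/N$. The coefficients of (3) are Lipschitz on $[-c,c]$. At the endpoints the noise vanishes and the drift points inward. Thus (3) defines a Feller diffusion on $[-c,c]$. Write $P_t$ for its semigroup and $f(\xi)=1/N+|\xi|$. Then $m(t,x)=P_tf(x-1/N)$ is jointly continuous.

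**(a)** Solutions driven by the same noise keep their order, and their expected difference is $e^{-\rho t}$ times the initial difference. Hence $P_tf$ is $e^{-\rho t}$-Lipschitz.

For convexity we use the coupling of [22]. Start independent solutions at $\xi_1<\xi_2<\xi_3$, and form the determinant with rows $(1,\Xi^k_t,f(\Xi_t^k))$, $k=1,2,3$. If no two paths have met by time $t$, the determinant is nonnegative because $f$ is convex. Otherwise, exchanging the two paths after the first meeting preserves the law and reverses the sign. The expected determinant is therefore nonnegative.

By independence, this expectation is the determinant with rows $(1,e^{-\rho t}\xi_k,P_tf(\xi_k))$. So $P_tf$ is convex. It is also even, and hence nondecreasing on $[0,c]$.

**(b)** In terms of $x=1/N+|\xi|$, the scale density of (3) is $e^{\Phi(x)}$, which is not integrable at either endpoint. The speed density is proportional to $\sigma^{-2}e^{-\Phi}$, which is integrable. The normalized speed measure is therefore stationary. By (4), the stationary average of $P_tf$ is $g$ for all $t$. Both claims now follow from (a).

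**(c)** Put $\psi=\int_0^tP_sf\,ds$ and $k=P_tf-f$. By the Markov property,
$$\psi(\Xi_r)-\int_0^rk(\Xi_s)\,ds$$
is a martingale. On a compact subinterval of $(-c,c)$, let $\tilde\psi$ be the $C^2$ solution of
$$\tfrac12\sigma(1/N+|\xi|)^2\tilde\psi''-\rho\xi\tilde\psi'=k$$
that agrees with $\psi$ at the endpoints. Optional stopping at the exit time gives $\psi=\tilde\psi$.

Thus $\psi$ is $C^2$ and solves this equation. It is even and convex, so $\psi'(0)=0$. The equation is linear and of first order in $\psi'$, with zero initial value and a right side jointly continuous in $(t,\xi)$. Hence $\psi'$ and $\psi''$ are jointly continuous.

**(d)** The integral converges uniformly by (b). Apply the argument of (c) with $\psi=\int_0^\infty(P_sf-g)\,ds$ and $k=g-f$. The Lipschitz bound follows from (a). □

### A.3 Proof of the Asymptotic Estimates

Suppose $\gamma N\to0$. On $1/n\le r\le\gamma^{-2}$, the factor $r^{-2\gamma(N-2)/n}e^{-2\gamma/(nr)}$ tends to $1$ uniformly. For $r>\gamma^{-2}$ it is at most $1$, and $e^{-2\gamma r}$ makes that range negligible. Therefore $I_k\sim\int_{1/n}^\infty r^{-k}e^{-2\gamma r}dr$, which gives
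$$I_0\sim\frac1{2\gamma},\qquad I_1\sim\log\frac n\gamma,\qquad I_2\sim n .$$
Both $I_1$ and $I_2$ are $o(I_0)$, and $n+\log(n/\gamma)\sim N+\log(1/\gamma)$. This proves (17).

For Remark 3, fix $N$ and $\rho>0$. The inner integral in $H$ tends to a finite positive limit, and $\Phi$ is increasing. So there are constants $c_1,c_2>0$ such that, for small $\varepsilon$,
$$c_1\varepsilon^2e^{\Phi(1-\varepsilon-\varepsilon^2)}\le H(1-\varepsilon)\le c_2e^{\Phi(1-\varepsilon)} .$$
The claim follows from $\Phi(1-\varepsilon)\sim2\gamma/\varepsilon$. □

### A.4 Proof for Theorem 4

Attach the weights of Algorithm 1 to an arbitrary algorithm, using that algorithm's own selections. Let $W(t)$ be the weights at the start of round $t$, and let $W'(t)$ be the weights after the feedback but before sharing.

Let $P_0$ be the law under which every selection succeeds independently with probability $q$. Bayes' rule gives (2) at the start of each round. The multiplier $\ell$ in lines 3 and 4 satisfies
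$$E_0\ell=1,\qquad E_0(\ell-1)^2=\chi,\qquad|\log\ell|\le\eta .$$
In particular, the total weight always has expectation $1$ under $P_0$.

Let $F$ be the lift of $u_\infty$. Lemma 1(d), Lemma 3 and (12) give
$$\mathcal G_jF\le gS-w_j, \tag{A2}$$
with equality at one-leader vectors with leader $j$. Write $\mathcal G_jF=Q_j+\rho R$, where
$$Q_j=\tfrac12w_j^2\partial_j^2F,\qquad R=\sum_i(S/N-w_i)\partial_iF .$$

The derivative $u_\infty'$ is monotone and bounded, so it extends continuously to $x=1$. By (10) and (11), $Q_j$ and $R$ are then finite sums of terms, each equal to $S$ or $M_{il}$ times a uniformly continuous function of $x_{il}$. Two facts follow:

- $|F|$, $|Q_j|$ and $|R|$ are at most a constant times $S$.
- Multiplying the coordinates of $w$ by factors in $[e^{-\eta},e^\eta]$ changes $Q_j$ and $R$ by $o(1)S$, uniformly in $w$.

*The feedback step.* Taylor's formula in the selected coordinate gives
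$$E_0\big[F(W'(t))-F(W(t))\big]=\chi\big(E_0Q_{\lambda_t}(W(t))+o(1)\big). \tag{A3}$$

*The sharing step.* This step preserves $S$ and moves coordinate $i$ by
$$\delta\Big(\frac SN-W_i'(t)\Big)=\frac\delta{1-\delta}\Big(\frac SN-W_i(t+1)\Big).$$
Convexity of $F$ therefore gives
$$\delta R(W'(t))\le F(W(t+1))-F(W'(t))\le\frac\delta{1-\delta}R(W(t+1)). \tag{A4}$$

*Upper bound.* Combine (A2), (A3) and the right inequality of (A4) for round $t-1$. For $t\ge2$,
$$E_0\big[F(W'(t))-F(W'(t-1))\big]\le\chi\big(g-P(\lambda_t=\alpha_t)+o(1)\big).$$
The error is uniform in $t$ and in the algorithm. The left sides telescope to a bounded quantity. Dividing their sum by $\chi T$ and letting $T\to\infty$ proves the first claim.

*Lower bound.* Under Algorithm 1, the $n$ unselected weights always lie within a factor $e^\eta$ of one another. This holds initially. When the leader is replaced, its new weight lies between $e^{-\eta}$ times the former second weight and that second weight, so the property persists. Sharing preserves the order of the weights and shrinks their ratios.

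Let $\widehat W(t)$ be obtained from $W(t)$ by raising every unselected weight to the largest unselected weight. It is one-leader with leader $\lambda_t$. Both $W(t)$ and $W'(t)$ agree with it coordinatewise within a factor $e^\eta$. Use equality in (A2) at $\widehat W(t)$, together with (A3) and the left inequality of (A4):
$$E_0\big[F(W(t+1))-F(W(t))\big]\ge\chi\big(g-P(\lambda_t=\alpha_t)-o(1)\big).$$
Telescoping proves the second claim. □
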